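\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\sP{{\sf P}}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\cuL{{\mathscr L}}
\def\cF{{\mathcal F}}
\def\id{{\boldsymbol I}}
\def\btheta{{\boldsymbol\theta}}
\def\hbtheta{\hat{\boldsymbol\theta}}
\def\obtheta{\bar{\boldsymbol\theta}}
\def\surrth{\hat{\boldsymbol\theta}^{\rm su}}
\def\balpha{{\boldsymbol\alpha}}
\def\bxi{{\boldsymbol\xi}}
\def\bzeta{{\boldsymbol\zeta}}
\def\bXi{{\boldsymbol\Xi}}
\def\bPi{{\boldsymbol\Pi}}
\def\bb{{\boldsymbol b}}
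\def\bc{{\boldsymbol c}}
\def\be{{\boldsymbol e}}
\def\bg{{\boldsymbol g}}
\def\bh{{\boldsymbol h}}
\def\bq{{\boldsymbol q}}
\def\br{{\boldsymbol r}}
\def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}
\def\bE{{\boldsymbol E}}
\def\bM{{\boldsymbol M}}
\def\bP{{\boldsymbol P}}
\def\bQ{{\boldsymbol Q}}
\def\bT{{\boldsymbol T}}
\def\bW{{\boldsymbol W}}
\def\bX{{\boldsymbol X}}
\def\bZ{{\boldsymbol Z}}
\def\hR{\hat R}
\def\hl{\hat\ell}
\def\eps{\varepsilon}
\DeclareMathOperator*{\plim}{p-lim}

\title{A short proof of the high-dimensional asymptotics\\ of data selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a surrogate model selects and weights some of $N$ Gaussian samples in
dimension $p$, and that a linear predictor is then fitted with a convex loss and a ridge
penalty. Kolossov, Montanari and Tandon determined the limiting test error of this procedure
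when $N/p$ converges, by means of Gordon's comparison inequality.

We derive their theorem from Gaussian conditioning, the law of large numbers and convexity.
We build $k$ message passing iterates and average them. The memory terms telescope, and the
average gives: $(i)$~an upper bound on the minimum empirical risk, by Jensen's inequality;
$(ii)$~a lower bound that matches it up to $O(1/k)$, by the tangent line inequality.
The proof uses no comparison or concentration inequality, and it does not need the
iterates to converge. It also covers losses that grow faster than quadratically.
\end{abstract}

\tableofcontents

\section{Introduction}

When labels are expensive, one can let a cheap surrogate model decide which samples to label.
Kolossov, Montanari and Tandon \cite{KMT23} study the effect of this step on the test error.
Their main theorem \cite[Theorem 6]{KMT23} concerns the estimator
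\begin{align}
\hbtheta_\lambda:=\arg\min_{\btheta\in\R^p}\hR_N(\btheta)\,,\qquad
\hR_N(\btheta):=\frac1N\sum_{i=1}^N S_i\,L(\<\btheta,\bx_i\>,y_i)+\frac\lambda2\|\btheta\|^2\,,
\label{eq:ERM}
\end{align}
where the weight $S_i\ge0$ depends on the surrogate's prediction at $\bx_i$ and vanishes if
sample $i$ is discarded. For Gaussian covariates and $N/p\to\delta_0$, the theorem expresses
the error through a minimax problem in four scalar variables. All the high-dimensional
predictions of that paper rest on it. Our purpose is to give a simpler proof.

Results of this kind have been proved in several ways. We recall what each of them requires,
and what we borrow.

\paragraph{Gaussian comparison.} The proof in \cite[Appendix G]{KMT23} starts from Gordon's
inequality \cite{Gor85}, in the convex form developed in \cite{Sto13,TOH15,TAH18}. One
localizes to compact sets, passes to an auxiliary random minimax problem, and applies Gaussian
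concentration. The auxiliary problem must then be reduced to a few variables and shown to
converge uniformly. See \cite{GMH26} for a recent extension of this method, and \cite{MH26} for
its relation to the next one.

\paragraph{Approximate message passing} (AMP) is the approach closest to ours
\cite{BM12,DM16,SC19}; see \cite{FVRS22} for a survey. One solves the state evolution
equations and tunes an iteration to the solution, as in Donoho and Montanari \cite{DM16}.
One then invokes a state evolution theorem \cite{BM11}, analyzes a recursion for the correlation
between iterates to show that they converge, and deduces that they approach the minimizer.
We use such a stationary iteration. We construct it by Bolthausen's conditioning method
\cite{Bol14}, in the Gram--Schmidt form with auxiliary Gaussian variables found in
\cite{Lu21,LW22,Ree25}.

\paragraph{Methods based on the Hessian.} Leave-one-out arguments \cite{EK13}, Gaussian
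integration by parts \cite{Bel25} and the Kac--Rice formula \cite{AMS25} differentiate the
optimality conditions. They need a smooth loss or a smoothing step, together with estimates
on the inverse or the determinant of a random Hessian.

\paragraph{Convex analysis.} Writing the limit as a convex problem over random variables is an
idea from \cite{MRSY19}, also used in \cite{KMT23}. Bellec and Koriyama \cite{BK23} solve the
limit equations through the Lagrange multipliers of such a problem, and our
Lemma~\ref{lem:KKT} is of this type. Averaging iterates to obtain a duality gap of order $1/k$
is classical in deterministic optimization \cite{Nem04,CP11}. Our contribution is to apply it to
a stationary AMP iteration, where it replaces the whole convergence analysis. We do not know of
an earlier use for this purpose.

\section{Definitions}
\label{sec:Def}

We work in the model of \cite[Section 6.1]{KMT23}. The samples are i.i.d., with
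$\bx_i\sim\normal(0,\id_p)$ and $y_i\sim\sP(\,\cdot\,|\<\btheta_0,\bx_i\>)$, where $\sP$ is a
probability kernel and $\|\btheta_0\|>0$ is fixed. The weights are
$S_i=s(\<\surrth,\bx_i\>,U_i)$, where $\surrth$ is the surrogate, $s\ge0$ is measurable, and
the $U_i$ are independent uniform seeds. We let $N,p\to\infty$ with
\begin{align*}
N/p\to\delta_0\in(0,\infty)\,,\qquad\text{and set}\qquad\kappa:=\delta_0^{-1/2}\,.
\end{align*}
The test error is $R_{\rm test}(\btheta):=\E L_{\rm test}(\<\btheta,\bx\>,y)$ for a fresh
sample $(\bx,y)$, and $R_{\rm exc}:=R_{\rm test}-\inf R_{\rm test}$.

By rotation invariance we may choose coordinates in which
\begin{align*}
\btheta_0=(\|\btheta_0\|,0,\dots,0)\,,\qquad \surrth=(\beta_0,\beta_s,0,\dots,0)\,,\quad\beta_s\ge0\,.
\end{align*}
Like the proof in \cite{KMT23}, we hold the overlaps $\beta_0,\beta_s$ fixed.
Section~\ref{sec:Moving} treats overlaps that only converge. We summarize a vector
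$\btheta\in\R^p$ by
\begin{align*}
\balpha(\btheta):=\big(\theta_1,\,\theta_2,\,\|(\theta_3,\dots,\theta_p)\|\big)\,.
\end{align*}
These are its component along $\btheta_0$, its component along the part of $\surrth$ orthogonal
to $\btheta_0$, and the norm of the rest.

A single sample is described by $\bg=(G_0,G_s,G_\perp)\sim\normal(0,\id_3)$, a label
$Y\sim\sP(\,\cdot\,|\,\|\btheta_0\|G_0)$ and an independent seed $U$. Put
\begin{align*}
\omega:=(G_0,G_s,Y,U)\,,\qquad S:=s(\beta_0G_0+\beta_sG_s,U)\,,\qquad
\ell(u)=\ell(u;\omega):=S\,L(u,Y)\,.
\end{align*}
Split the design matrix as $\bX=[\bZ,\bW]$, where $\bZ$ consists of the first two columns.
The variables $\omega_i:=(x_{i1},x_{i2},y_i,U_i)$ are i.i.d.\ copies of $\omega$, and $\bW$ is
an $N\times(p-2)$ standard Gaussian matrix independent of them. With this notation,
\begin{align*}
\hR_N(\btheta)=\hl(\bX\btheta)+\frac\lambda2\|\btheta\|^2\,,\qquad
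\hl(\bu):=\frac1N\sum_{i=1}^N\ell(u_i;\omega_i)\,.
\end{align*}

\subsection*{Notations}

For a random variable, $\|\cdot\|$ is the $L^2$ norm. We write $o_P(1)$ for a scalar, vector or
matrix whose Euclidean norm tends to zero in probability as $N\to\infty$. A relation containing
$o_P(1)$ is asserted on an event of probability tending to one. For an orthogonal projector $\bP$,
we put $\bP^\perp:=\id-\bP$.

\section{Summary of results}

We prove \cite[Theorem 6]{KMT23}, restated below as Theorem~\ref{thm:Main}. The argument
rests on three observations.
\begin{description}
\item[The limit problem prescribes a prediction and a slope.] At its optimum, the prediction is
a Gaussian variable shifted by a multiple of a random variable $R$. The slope of the loss at that
prediction is another multiple of $R$ (Lemma~\ref{lem:KKT}).

\item[The design realizes both, with a lag of one step.] There are vectors $\bv_t$ of norm
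close to one, and vectors $\br_t$ whose entries are i.i.d.\ copies of $R$, such that
\begin{align*}
\bW\bv_t\approx(\text{Gaussian vector})+\kappa\,\br_{t-1}\,,\qquad
N^{-1}\bW^{\sT}\br_t\approx\nu\,\bv_t+\kappa\,\bv_{t+1}
\end{align*}
for a constant $\nu$ (Lemma~\ref{lem:Iter}). Since the entries are exactly i.i.d., the ordinary
law of large numbers applies, and no smoothness is needed.

\item[Averaging removes the lag.] With $t$ in place of $t-1$ and $t+1$, these relations would
give the optimality conditions of problem~\eqref{eq:ERM}. In an average over $t\le k$, a shift
of the index affects only the two end terms, which have weight $1/k$.
\end{description}

\section{High-dimensional asymptotics: A proof by averaging}

\subsection{The limit of the estimator}

For $\balpha=(\alpha_0,\alpha_s,\alpha_\perp)\in\R^2\times\R_{\ge0}$ and $\mu\ge0$, let
\begin{align}
\cuL(\balpha,\mu):=\frac\lambda2\|\balpha\|^2-\frac{\mu\alpha_\perp^2}{2\delta_0}
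+\E\inf_{u\in\R}\Big[\ell(u)+\frac\mu2\big(u-\<\balpha,\bg\>\big)^2\Big]\,.
\label{eq:Lagr}
\end{align}
This is the Lagrangian of \cite{KMT23}, with $u$ translated by $\alpha_0G_0+\alpha_sG_s$.

\begin{theorem}\label{thm:Main}
Suppose that:
\begin{itemize}
\item[{\sf A1.}] $\lambda>0$, and $u\mapsto L(u,y)$ is real-valued and convex.
\item[{\sf A2.}] $\E|\ell(\<\balpha,\bg\>)|<\infty$ for every $\balpha\in\R^3$.
\item[{\sf A3.}] $\ell(u)\ge-B-Cu^2$ for all $u$, with $B$ an integrable random variable and $C$ a constant.
\end{itemize}
Then $\Psi(\balpha):=\sup_{\mu\ge0}\cuL(\balpha,\mu)$ has a unique minimizer $\balpha^*$ in
$\R^2\times\R_{\ge0}$, and the following hold.
\begin{enumerate}
\item[$(a)$] Let $(u,z)\mapsto\int L_{\rm test}(u,y)\,\sP({\rm d}y|z)$ be continuous and grow at
most quadratically. Then, with $G\sim\normal(0,1)$ independent of $(G_0,Y)$,
\begin{align*}
\plim_{N\to\infty}R_{\rm test}(\hbtheta_\lambda)
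=\E L_{\rm test}\Big(\alpha_0^*G_0+\sqrt{(\alpha_s^*)^2+(\alpha_\perp^*)^2}\,G,\;Y\Big)\,.
\end{align*}
\item[$(b)$] If moreover $c_*\btheta_0/\|\btheta_0\|$ minimizes $R_{\rm test}$, then
$R_{\rm exc}(\hbtheta_\lambda)$ converges in probability to the limit in $(a)$ minus
$\E L_{\rm test}(c_*G_0,Y)$.
\item[$(c)$] $\balpha(\hbtheta_\lambda)\to\balpha^*$ in probability.
\item[$(d)$] The fraction of selected samples converges in probability, and in mean, to $\gamma=\prob(S>0)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Assumptions]
In \cite{KMT23} the loss has at most quadratic growth, and integrability of the weights and
labels is left implicit. A bound $|\ell(u)|\le B+Cu^2$ implies {\sf A2} and {\sf A3}.
In general, {\sf A2} says that the weighted population risk is finite. Given {\sf A2},
condition {\sf A3} holds as soon as $\cuL(\balpha,\mu)>-\infty$ at one point. Indeed, the infimum
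$I$ in Eq.~\eqref{eq:Lagr} is then integrable, and $\ell(u)\ge I-\mu\<\balpha,\bg\>^2-\mu u^2$.
Thus the theorem allows the unbounded weights of unbiased subsampling, nonsmooth losses, and
losses such as $e^{-yu}$ with $y=\pm1$.
\end{remark}

\begin{remark}[Conclusions]
The supremum defining $\Psi(\balpha^*)$ is attained when $\alpha^*_\perp>0$, as the proof shows.
We write $\sup$ so as to include the case $\alpha^*_\perp=0$. In \cite{KMT23}, claim $(b)$ is
phrased for $\btheta_0\in\arg\min R_{\rm test}$, with $c_*\btheta_0/\|\btheta_0\|$ the population
minimizer. The formula holds exactly when the latter vector minimizes $R_{\rm test}$, which is
the hypothesis above.
\end{remark}

\subsection{Two lemmas}

The first lemma gives the optimality conditions of the limit problem. It involves no random
matrix, and is proved in Appendix~\ref{app:KKT}.

\begin{lemma}\label{lem:KKT}
Under {\sf A1}--{\sf A3} there are $\balpha^*\in\R^2\times\R_{\ge0}$, $\sigma\ge0$ and a random
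variable $R=r(\omega,G_\perp)$ with $\E R^2=1$ such that, for
$T:=\<\balpha^*,\bg\>+\kappa\alpha^*_\perp R$, the variable $\ell(T)$ is integrable and
\begin{align}
\ell(u)&\ge\ell(T)+\sigma RT-\sigma Ru\qquad\text{for all $u\in\R$, almost surely},\label{eq:Tangent}\\
\lambda\balpha^*&=\sigma\,\E\{R\,\bg\}+(0,0,\sigma\kappa)\,.\label{eq:Stat}
\end{align}
\end{lemma}

The second lemma constructs the iterates. It involves no loss function, and is proved in
Appendix~\ref{app:Iter}.

\begin{lemma}\label{lem:Iter}
Let $r$ be measurable with $\E\,r(\omega,G_\perp)^2=1$, let $\nu:=\E\{G_\perp r(\omega,G_\perp)\}$,
and fix $k\ge1$. There are deterministic unit vectors $\bc_1,\dots,\bc_{k+1}\in\R^{k+1}$ and, on an
enlarged probability space, a standard Gaussian matrix $\bXi\in\R^{N\times(k+1)}$ independent of
$(\omega_i)_{i\le N}$ and vectors $\bv_1,\dots,\bv_{k+1}\in\R^{p-2}$ of norm $1+o_P(1)$, with the
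following property. Let $\br_0$ be the first column of $\bZ$, and
$\br_t:=\big(r(\omega_i,(\bXi\bc_t)_i)\big)_{i\le N}$. Then, for $1\le t\le k$,
\begin{align}
\bW\bv_t&=\bXi\big(\bc_t+o_P(1)\big)+\kappa\,\br_{t-1}\,,\label{eq:Fwd}\\
N^{-1}\bW^{\sT}\br_t&=\nu\,\bv_t+\kappa\,\bv_{t+1}+o_P(1)\,.\label{eq:Bwd}
\end{align}
\end{lemma}

\subsection{Averaging (Proof of Theorem \ref{thm:Main})}
\label{sec:Proof}

Take $\balpha^*,\sigma,R,T$ from Lemma~\ref{lem:KKT}, and set
$\Psi_*:=\E\ell(T)+\frac\lambda2\|\balpha^*\|^2$. The inner product of Eq.~\eqref{eq:Stat} with
$\balpha^*$ reads $\lambda\|\balpha^*\|^2=\sigma\E\{RT\}$. So the intercept in
Eq.~\eqref{eq:Tangent} has mean
\begin{align}
\E\{\ell(T)+\sigma RT\}=\Psi_*+\frac\lambda2\|\balpha^*\|^2\,.\label{eq:Intercept}
\end{align}

\paragraph{The minimax problem.} Choosing $u=T$ in Eq.~\eqref{eq:Lagr} gives
$\cuL(\balpha^*,\mu)\le\Psi_*$ for all $\mu\ge0$. Conversely, replace $\ell$ in
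Eq.~\eqref{eq:Lagr} by the tangent \eqref{eq:Tangent} and minimize the resulting quadratic in $u$.
By Eqs.~\eqref{eq:Stat} and \eqref{eq:Intercept}, for $\mu>0$,
\begin{align*}
\cuL(\balpha,\mu)\ge\Psi_*+\frac\lambda2\|\balpha-\balpha^*\|^2-\frac{(\sigma-\mu\kappa\alpha_\perp)^2}{2\mu}\,.
\end{align*}
The last fraction has infimum zero over $\mu>0$. Hence $\balpha^*$ is the unique minimizer of
$\Psi$, and $\Psi(\balpha^*)=\Psi_*$. If $\alpha_\perp^*>0$, this value is attained at
$\mu^*=\sigma/(\kappa\alpha^*_\perp)$.

\medskip

Now fix $k$ and apply Lemma~\ref{lem:Iter} to the function $r$. Define
\begin{align*}
\obtheta:=\Big(\alpha_0^*,\;\alpha_s^*,\;\frac{\alpha_\perp^*}{k}\sum_{t=1}^k\bv_t\Big)\in\R^p\,,\qquad
\bT_t:=\bZ(\alpha_0^*,\alpha_s^*)^{\sT}+\alpha_\perp^*\big(\bXi\bc_t+\kappa\,\br_t\big)\in\R^N\,.
\end{align*}
For each $1\le t\le k$, the triples $(\omega_i,r_{t,i},T_{t,i})$ are i.i.d.\ copies of
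$(\omega,R,T)$. Below, $C$ denotes constants that depend on neither $N$ nor $k$.

\paragraph{Upper bound.} Sum Eq.~\eqref{eq:Fwd} over $t$, and pair each $\bXi\bc_t$ with $\br_t$.
Only $\bXi\bc_k$, $\br_0$ and the error terms are left over. Thus
\begin{align*}
\bX\obtheta=\frac1k\big(\bT_1+\dots+\bT_{k-1}+\bT'\big)\,,\qquad
\bT'=[\bZ,\bXi]\big(\bb_*+o_P(1)\big)\,,
\end{align*}
where $\bb_*:=(\alpha_0^*+\kappa\alpha_\perp^*,\,\alpha_s^*,\,\alpha_\perp^*\bc_k)\in\R^{k+3}$.
The law of large numbers gives $\hl(\bT_t)=\E\ell(T)+o_P(1)$.

For $\bT'$ a crude bound is enough. By {\sf A2}, the convex function
$\bb\mapsto\hl([\bZ,\bXi]\bb)$ converges in probability at each $\bb$ to its mean $F(\bb)$.
The function $F$ is finite and convex, hence continuous, and
$F(\bb_*)=\E\ell(\<\balpha^*,\bg\>+\kappa\alpha_\perp^*G_0)$ does not depend on $k$. A convex
function on a cube is largest at a vertex. Applying this to a small cube centered at $\bb_*$, we get
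$\hl(\bT')\le F(\bb_*)+1+o_P(1)$.

Since $\|\obtheta\|\le\|\balpha^*\|+o_P(1)$, Jensen's inequality now yields
\begin{align}
\hR_N(\obtheta)\le\Psi_*+\frac Ck+o_P(1)\,.\label{eq:Upper}
\end{align}

\paragraph{Lower bound.} Let $\bar\br:=k^{-1}\sum_{t=1}^k\br_t$. By the law of large numbers and
the first two coordinates of Eq.~\eqref{eq:Stat},
$\sigma N^{-1}\bZ^{\sT}\bar\br=\lambda(\alpha_0^*,\alpha_s^*)+o_P(1)$. The third coordinate says
$\sigma(\nu+\kappa)=\lambda\alpha_\perp^*$. Averaging Eq.~\eqref{eq:Bwd} therefore gives
\begin{align*}
\frac\sigma N\bX^{\sT}\bar\br=\lambda\obtheta+\frac{\sigma\kappa}{k}\big(0,0,\bv_{k+1}-\bv_1\big)+o_P(1)\,.
\end{align*}
Apply Eq.~\eqref{eq:Tangent} to each triple $(\omega_i,r_{t,i},T_{t,i})$ with $u=\<\btheta,\bx_i\>$,
and average over $i$ and $t$. By Eq.~\eqref{eq:Intercept}, for all $\btheta\in\R^p$,
\begin{align*}
\hl(\bX\btheta)\ge\Psi_*+\frac\lambda2\|\balpha^*\|^2-\Big\<\frac\sigma N\bX^{\sT}\bar\br,\,\btheta\Big\>+o_P(1)\,,
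\end{align*}
where the error term does not depend on $\btheta$. By Cauchy--Schwarz in the last $p-2$ coordinates,
$\<\obtheta,\btheta\>\le\<\balpha^*,\balpha(\btheta)\>+o_P(1)\|\btheta\|$. Adding
$\frac\lambda2\|\btheta\|^2=\frac\lambda2\|\balpha(\btheta)\|^2$, we obtain, simultaneously for all $\btheta$,
\begin{align}
\hR_N(\btheta)\ge\Psi_*+\frac\lambda2\|\balpha(\btheta)-\balpha^*\|^2
-\Big(\frac Ck+o_P(1)\Big)\big(1+\|\balpha(\btheta)\|\big)\,.\label{eq:Lower}
\end{align}

\paragraph{Claims $(a)$ to $(d)$.} Let $\Delta_N:=\|\balpha(\hbtheta_\lambda)-\balpha^*\|$.
Since $\hR_N(\hbtheta_\lambda)\le\hR_N(\obtheta)$, Eqs.~\eqref{eq:Upper} and \eqref{eq:Lower} give
\begin{align*}
\frac{\Delta_N^2}{1+\Delta_N}\le\frac Ck+o_P(1)\,.
\end{align*}
The left side does not depend on $k$, and $k$ is arbitrary. This proves $(c)$. Next,
$R_{\rm test}(\btheta)=\E L_{\rm test}(\<\balpha(\btheta),\bg\>,Y)$. Under the hypothesis of $(a)$
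this is a continuous function of $\balpha(\btheta)$, by dominated convergence, so $(a)$ follows from
$(c)$. Subtracting $\inf R_{\rm test}=\E L_{\rm test}(c_*G_0,Y)$ gives $(b)$. Claim $(d)$ is the law
of large numbers for the indicators of $\{S_i>0\}$.\qed

\subsection{The case of converging overlaps}
\label{sec:Moving}

In \cite{KMT23}, the overlaps are introduced as limits, and are then treated as constants in the
proof. The distinction can matter: if $s(b,U)={\bf 1}_{b>0}$ and the surrogate is nonzero but tends
to zero, claim $(d)$ fails. The next statement, proved in Appendix~\ref{app:Moving}, justifies the
convention for a nonzero limit.

\begin{proposition}\label{propo:Moving}
Let the surrogate have overlaps $(\beta_{0,N},\beta_{s,N})\to(\beta_0,\beta_s)\ne(0,0)$, and put
$S_N:=s(\beta_{0,N}G_0+\beta_{s,N}G_s,U)$. Theorem~\ref{thm:Main} remains true in either of these cases:
\begin{enumerate}
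\item[$(i)$] $s$ is bounded, and $|L(u,Y)|\le B+Cu^2$ with $B$ integrable.
\item[$(ii)$] $L\ge0$, and $\E\{S_NL(\<\balpha,\bg\>,Y)\}\to\E\ell(\<\balpha,\bg\>)$ for each
$\balpha$. (For an unbiased scheme the two sides are equal.)
\end{enumerate}
\end{proposition}

\section{Conclusion}

The proof differs from the earlier ones in three respects:
\begin{enumerate}
\item There is no auxiliary random optimization problem. The upper bound comes from one
explicit vector, and the lower bound from one affine function.
\item The iterates are never compared with each other. The averaging step uses only the law of each
iterate separately, so no recursion for their correlations has to be analyzed.
\item The loss enters only through Jensen's inequality and a tangent line. No Lipschitz estimate,
truncation or smoothing is needed.
\end{enumerate}
On the other hand, the argument relies on the rotation invariance of the ridge penalty and gives no
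rate in $N$. Gaussian comparison remains the more flexible tool for other penalties and for
finite-sample bounds.

\begin{thebibliography}{MRSY19}
\addcontentsline{toc}{section}{References}
\small

\bibitem[AMS25]{AMS25} K.~Asgari, A.~Montanari, and B.~Saeed. Local minima of the empirical risk in
high dimension: General theorems and convex examples. arXiv:2502.01953.

\bibitem[Bel25]{Bel25} P.~C. Bellec. Observable adjustments in single-index models for regularized
M-estimators with bounded $p/n$. \emph{Ann. Statist.} 53, 2025.

\bibitem[BK23]{BK23} P.~C. Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations
characterizing the precise error of M-estimators. arXiv:2312.13254.

\bibitem[BM11]{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with
applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem[BM12]{BM12} M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices.
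\emph{IEEE Trans. Inform. Theory} 58, 2012.

\bibitem[Bol14]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for
the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem[CP11]{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems
with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.

\bibitem[DM16]{DM16} D.~Donoho and A.~Montanari. High dimensional robust M-estimation: Asymptotic
variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem[EK13]{EK13} N.~El~Karoui. Asymptotic behavior of unregularized and ridge-regularized
high-dimensional robust regression estimators: Rigorous results. arXiv:1311.2445.

\bibitem[ET99]{ET99} I.~Ekeland and R.~T\'emam. \emph{Convex Analysis and Variational Problems}. SIAM, 1999.

\bibitem[FVRS22]{FVRS22} O.~Y. Feng, R.~Venkataramanan, C.~Rush, and R.~J. Samworth. A unifying tutorial
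on approximate message passing. \emph{Found. Trends Mach. Learn.} 15, 2022.

\bibitem[GMH26]{GMH26} R.~Ghane, V.~Malik, and B.~Hassibi. A convex Gaussian min--max theorem for matrix
variables. arXiv:2612.44434.

\bibitem[Gor85]{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.} 50, 1985.

\bibitem[KMT23]{KMT23} G.~Kolossov, A.~Montanari, and P.~Tandon. Towards a statistical theory of data
selection under weak supervision. arXiv:2309.14563.

\bibitem[Lu21]{Lu21} Y.~M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on
Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem[LW22]{LW22} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in
spiked models. arXiv:2208.03313.

\bibitem[MH26]{MH26} V.~Malik and B.~Hassibi. Deriving approximate message passing from the convex
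Gaussian min-max theorem. arXiv:2606.27769.

\bibitem[MRSY19]{MRSY19} A.~Montanari, F.~Ruan, Y.~Sohn, and J.~Yan. The generalization error of
max-margin linear classifiers. arXiv:1911.01544.

\bibitem[Nem04]{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational
inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point
problems. \emph{SIAM J. Optim.} 15, 2004.

\bibitem[Ree25]{Ree25} G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian
coupling. arXiv:2508.10782.

\bibitem[SC19]{SC19} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional
logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

\bibitem[Sto13]{Sto13} M.~Stojnic. A framework to characterize performance of LASSO algorithms.
arXiv:1303.7291.

\bibitem[TAH18]{TAH18} C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi. Precise error analysis of regularized
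M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem[TOH15]{TOH15} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: A precise
analysis of the estimation error. \emph{Proc. COLT}, 2015.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:KKT}}
\label{app:KKT}

We use three textbook facts about a convex function $f\not\equiv+\infty$ from a Hilbert space to
$(-\infty,+\infty]$, see \cite[Chapters I and II]{ET99}. If $f$ is lower semicontinuous, it has a
continuous affine minorant. If it is also coercive, it attains its minimum. If $f$ is bounded above
near a point, it has a subgradient there.

Let $L^2$ be the space of square-integrable functions of $(\omega,G_\perp)$. The functional
$X\mapsto\E\ell(X)$ on $L^2$ is convex, and finite at $0$. It is lower semicontinuous by Fatou's
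lemma applied to $\ell(X)+B+CX^2\ge0$. For $H\in L^2$ define
\begin{align*}
\varphi(H):=\inf_{(\balpha,V)\in K}\Big\{\frac\lambda2\|\balpha\|^2+\E\ell\big(\<\balpha,\bg\>+V+H\big)\Big\}\,,\qquad
K:=\big\{(\balpha,V)\in\R^3\times L^2:\|V\|\le\kappa\alpha_\perp\big\}\,.
\end{align*}
The set $K$ is closed and convex, and the affine minorant shows that the objective is coercive and
bounded below on $K$. Hence $\varphi$ is convex, $\varphi>-\infty$, and $\varphi(0)$ is attained at
some $(\balpha^*,V^*)$. Put $T:=\<\balpha^*,\bg\>+V^*$. Then $\ell(T)$ is integrable.

For $\|H\|\le\kappa$, the choice $\balpha=(0,0,1)$, $V=-H$ gives
$\varphi(H)\le\lambda/2+\E\ell(G_\perp)$. So $\varphi$ has a subgradient $D\in L^2$ at $0$.
Taking $H=X-\<\balpha,\bg\>-V$ in $\varphi(H)\ge\varphi(0)+\E\{DH\}$, we find that
\begin{align*}
\Big[\E\{\ell(X)-DX\}\Big]+\Big[\frac\lambda2\|\balpha\|^2+\E\big\{D(\<\balpha,\bg\>+V)\big\}\Big]\ge\varphi(0)
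\end{align*}
for all $X\in L^2$ and $(\balpha,V)\in K$. Equality holds at $(T,\balpha^*,V^*)$, which therefore
minimizes each bracket separately.

In the first bracket, let $X$ equal a rational number $u$ on an arbitrary event and $T$ elsewhere.
This shows that, almost surely, $\ell(u)\ge\ell(T)+D(u-T)$ for all rational $u$, and hence for all
real $u$. That is, $D\in\partial\ell(T)$. In the second bracket, the minimum of $\E\{DV\}$ over $V$
is $-\kappa\alpha_\perp\|D\|$. Minimizing next over $\balpha$ gives
\begin{align}
\lambda(\alpha_0^*,\alpha_s^*)=-\E\{D\,(G_0,G_s)\}\,,\qquad
\lambda\alpha_\perp^*=\max(\psi(D),0)\,,\qquad \psi(D):=\kappa\|D\|-\E\{DG_\perp\}\,.
\label{eq:KKT}
\end{align}

We may assume $\psi(D)\ge0$. Indeed, if $\psi(D)<0$, then $\alpha_\perp^*=0$ and $V^*=0$, so the
interval $\partial\ell(T)$ depends only on $\omega$. It therefore contains $\bar D:=\E\{D|\omega\}$.
Every point of the segment from $D$ to $\bar D$ lies in $\partial\ell(T)$ and satisfies the first
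equation in \eqref{eq:KKT}. Since $\psi(\bar D)=\kappa\|\bar D\|\ge0$, we can replace $D$ by a point
of this segment at which $\psi=0$.

Finally, write $D=-\sigma R$ with $\sigma=\|D\|$ and $\|R\|=1$, taking $R=1$ if $D=0$.
We have $V^*=\kappa\alpha_\perp^*R$. This is trivial if $\alpha_\perp^*=0$; otherwise $D\ne0$, and it is
the equality case of Cauchy--Schwarz. Now $D\in\partial\ell(T)$ is Eq.~\eqref{eq:Tangent}, and
Eq.~\eqref{eq:KKT} is Eq.~\eqref{eq:Stat}.\qed

\section{Proof of Lemma \ref{lem:Iter}}
\label{app:Iter}

Put $m:=k+1$, and let $N$ and $p-2$ exceed $m$.

\paragraph{One row.} Let $\xi=(\xi_1,\dots,\xi_m)\sim\normal(0,\id_m)$ be independent of $\omega$,
and let $R_0:=G_0$. For $t=1,\dots,m$, suppose that $R_{t-1}$ is a function of
$(\omega,\xi_1,\dots,\xi_{t-1})$ with unit norm. Let $Q_t$ be its Gram--Schmidt orthonormalization in
$L^2$ against $Q_1,\dots,Q_{t-1}$. (If $R_{t-1}$ is in their span, let $Q_t$ be any function of
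$\omega$ with unit norm that is orthogonal to them.) Then $R_{t-1}=\sum_{j\le t}c_{t,j}Q_j$ for a unit
vector $\bc_t\in\R^m$ supported on the first $t$ coordinates. Set $R_t:=r(\omega,\<\bc_t,\xi\>)$.
This is a function of $(\omega,\xi_1,\dots,\xi_t)$ with unit norm, so the recursion continues.

Each $Q_t$ depends only on $(\omega,\xi_1,\dots,\xi_{t-1})$. With $Q:=(Q_1,\dots,Q_m)$ we have, for $1\le t\le k$,
\begin{align}
\E\{QQ^{\sT}\}=\id_m\,,\qquad\E\{QR_t\}=\bc_{t+1}\,,\qquad\E\{\xi R_t\}=\nu\,\bc_t\,.\label{eq:Moments}
\end{align}
The last identity holds because the part of $\xi$ orthogonal to $\bc_t$ is centered and independent of $R_t$.

\paragraph{Coupling with $\bW$.} Let $\bzeta_1,\dots,\bzeta_m\sim\normal(0,\id_N)$ be independent of
each other and of the data. We construct the columns $\bxi_1,\dots,\bxi_m$ of $\bXi$ in order, along
with orthonormal vectors $\bq_t\in\R^N$ and $\be_t\in\R^{p-2}$. Denote by $\bP_t$ and $\bPi_t$ the
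projectors onto ${\rm span}(\bq_1,\dots,\bq_t)$ and ${\rm span}(\be_1,\dots,\be_t)$.

At step $t$, evaluating the function $Q_t$ on each row $(\omega_i,\xi_{1,i},\dots,\xi_{t-1,i})$ gives a
vector $\bQ_t\in\R^N$. Let $\bq_t$ be its orthonormalization against $\bq_1,\dots,\bq_{t-1}$. (If
$\bQ_t$ is in their span, orthonormalize instead the first standard basis vector that is not.) Define
\begin{align*}
\bh_t:=\bPi_{t-1}^\perp\bW^{\sT}\bq_t\,,\qquad\be_t:=\bh_t/\|\bh_t\|\,,\qquad
\bxi_t:=\bP_t^\perp\bW\be_t+\bP_t\bzeta_t\,.
\end{align*}
Let $\cF_t$ be generated by $(\omega_i)_{i\le N}$ and $(\bh_j,\bxi_j)_{j\le t}$. We claim that, given
$\cF_t$, the block $\bP_t^\perp\bW\bPi_t^\perp$ is a standard Gaussian matrix between the ranges of
$\bPi_t^\perp$ and $\bP_t^\perp$. This holds for $t=0$. Assume it for $t-1$, and condition on
$\cF_{t-1}$, which determines $\bq_t$. Then $\bh_t$ is the row of the block in direction $\bq_t$. It is
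standard Gaussian in dimension $p-1-t$, and independent of the other rows $\bP_t^\perp\bW\bPi_{t-1}^\perp$.
Given $\bh_t$ as well, $\bP_t^\perp\bW\be_t$ is one column of the latter matrix. It has law
$\normal(0,\bP_t^\perp)$, and is independent of the other columns $\bP_t^\perp\bW\bPi_t^\perp$.

This proves the claim. It also shows that $\bxi_t\sim\normal(0,\id_N)$ independently of $\cF_{t-1}$.
So $\bXi$ is standard Gaussian and independent of $(\omega_i)_{i\le N}$. With
$\bQ:=[\bQ_1,\dots,\bQ_m]$, the rows of $[\bXi,\bQ]$ are i.i.d.\ copies of $(\xi,Q)$, and
$\br_{t-1}=\bQ\bc_t$ almost surely.

\paragraph{The two identities.} By construction, $\bW^{\sT}\bq_j\in{\rm span}(\be_1,\dots,\be_j)$.
Hence $\<\bq_j,\bW\be_t\>=0$ for $j<t$, while $\<\bq_t,\bW\be_t\>=\|\bh_t\|$. Therefore
\begin{align*}
\bW\be_t=\bxi_t+\|\bh_t\|\,\bq_t-\bP_t\bzeta_t\,.
\end{align*}
Here $\|\bh_t\|/\sqrt N=\kappa+o_P(1)$, and $\|\bP_t\bzeta_t\|^2\sim\chi^2_t$. The law of large numbers
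gives $\bQ^{\sT}\bQ/N=\id_m+o_P(1)$, whence $\sqrt N\,[\bq_1,\dots,\bq_m]=\bQ(\id_m+o_P(1))$.
Writing $\bE:=[\be_1,\dots,\be_m]$, we conclude that
\begin{align*}
\bW\bE=\bXi+\bQ\bM\,,\qquad\bM=\kappa\,\id_m+o_P(1)\,.
\end{align*}
Set $\bv_t:=\kappa\bE\bM^{-1}\bc_t=\bE\bc_t+o_P(1)$. Then $\|\bv_t\|=1+o_P(1)$, and
$\bW\bv_t=\kappa\bXi\bM^{-1}\bc_t+\kappa\bQ\bc_t$, which is Eq.~\eqref{eq:Fwd}.

Finally, for $t\le k$ the vector $\br_t=\bQ\bc_{t+1}$ lies in the span of the $\bq_j$, so
$\bW^{\sT}\br_t$ lies in the range of $\bE$. By the law of large numbers and Eq.~\eqref{eq:Moments},
\begin{align*}
\frac1N\bW^{\sT}\br_t=\frac1N\bE(\bW\bE)^{\sT}\br_t
=\frac1N\bE\big(\bXi^{\sT}\br_t+\bM^{\sT}\bQ^{\sT}\br_t\big)
=\bE\big(\nu\,\bc_t+\kappa\,\bc_{t+1}\big)+o_P(1)\,.
\end{align*}
This is Eq.~\eqref{eq:Bwd}.\qed

\section{Proof of Proposition \ref{propo:Moving}}
\label{app:Moving}

The pair $(\beta_{0,N}G_0+\beta_{s,N}G_s,U)$ converges almost surely. Its law converges in total
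variation, because the limiting variance is positive. By Lusin's theorem, $s$ agrees with a continuous
function off a set of arbitrarily small measure under the limit law. Hence $S_N\to S$ in probability.
The same argument applied to ${\bf 1}_{s>0}$ gives claim $(d)$. Moreover
\begin{align}
(S_N-S)\,L(\<\balpha,\bg\>,Y)\to0\quad\text{in }L^1\quad\text{for each }\balpha\,,\label{eq:L1}
\end{align}
by dominated convergence in case $(i)$ and by Scheff\'e's lemma in case $(ii)$.

Write $S_N=\rho_NS+\eta_N$, where $\eta_N:=\max(S_N-S,0)$ and $\rho_N:=\min(1,S_N/S)$, with $\rho_N=1$
if $S=0$. Then $\eta_N\to0$ and $\rho_N\to1$ in probability. We keep all the objects of
Section~\ref{sec:Proof}, built from the limiting weight $S$, and check the two bounds for the actual
weights.

For the upper bound, note that $L(T,Y)\le L(\<\balpha^*,\bg\>,Y)$. This is trivial if
$\alpha^*_\perp=0$. Otherwise $\sigma>0$, and Eq.~\eqref{eq:Tangent} gives
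$S\,[L(\<\balpha^*,\bg\>,Y)-L(T,Y)]\ge\sigma\kappa\alpha^*_\perp R^2$. This implies the inequality where
$S>0$, and forces $R=0$ where $S=0$. Consequently
\begin{align*}
S_NL(T,Y)\le\rho_N\ell(T)+\eta_NL(\<\balpha^*,\bg\>,Y)\,,
\end{align*}
and the right side tends to $\ell(T)$ in $L^1$. By Eq.~\eqref{eq:L1}, the pointwise limit $F$ is also
unchanged. So Eq.~\eqref{eq:Upper} still holds.

For the lower bound, write $L(u,Y)\ge A+A'u$. In case $(ii)$ take $A=A'=0$. In case $(i)$ take
$A=L(0,Y)\in L^1$, and let $A'$ be the right derivative at $0$. Evaluating at $u=\pm\sqrt{1+B}$ shows that
$A'\in L^2$. Then
\begin{align*}
S_NL(u,Y)\ge\big[\rho_N(\ell(T)+\sigma RT)+\eta_NA\big]-\big[\rho_N\sigma R-\eta_NA'\big]\,u\,.
\end{align*}
The first bracket tends to $\ell(T)+\sigma RT$ in $L^1$, and the second tends to $\sigma R$ in $L^2$.
Since $\|\bX\|_{\rm op}=O_P(\sqrt N)$ \cite[Theorem 4.4.5]{Ver18}, using this inequality in place of
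Eq.~\eqref{eq:Tangent} changes the lower bound by $o_P(1)(1+\|\btheta\|)$. So Eq.~\eqref{eq:Lower} still
holds, and claims $(a)$ to $(c)$ follow as before.\qed

\end{document}
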